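# Random Caching Under Drifting Popularity: The Minimax Offloading Loss Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random caching at small base stations is studied when the popularity profile is unknown and time-varying, and requests are dependent across time. Bharath, Nagananda, Gündüz and Poor bounded the excess offloading loss of the empirical policy by a Rademacher complexity, a discrepancy, and a term of order $N/\sqrt t$, for $N$ files and $t$ slots. For the same policy, we replace the first and last terms by $\min\{(D/n)^{2/3},N/n\}$, where $n$ is the effective number of requests and $D$ measures the cache space within reach of a user. We then determine the minimax excess loss for large libraries, up to absolute constants. Suppose that $U$ users are observed over $m$ blocks, that dependence extends over one block, and that the profile drifts by $\rho$ per block. The minimax excess loss $k$ blocks later, suitably normalized, is of order
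$$\Big(\frac{D}{Um}\Big)^{2/3}+\sqrt{\frac{D\rho}{U}\log\frac{eU}{D\rho}}+\rho k$$
whenever this quantity and $D\rho/U$ are at most one. It is attained by selecting a separate observation window for each file. Every rule based on the request counts of one fixed window loses at least a constant times $(D\rho/U)^{2/5}$. Bernoulli and Poisson request models are also treated.

## I. Introduction

Storing popular files at small base stations (sBSs) relieves the backhaul of a heterogeneous network. When the popularity profile is known, the best randomized placement solves a convex program [2]. In practice the profile has to be learned, and training times polynomial in the library size $N$ were derived for a fixed profile in [3]. Bharath, Nagananda, Gündüz and Poor [1] extended the analysis to non-stationary, $\beta$-mixing requests, using methods of Kuznetsov and Mohri [4]. Their main theorem is a probably approximately correct (PAC) bound on the *offloading loss difference*, the excess loss of a learned and outdated policy over the currently optimal one. The bound needs on the order of $N^2$ slots to become informative, and it comes with no converse.

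Other work gives better rates in related settings. Online caching with a linear utility has average regret of order $n^{-1/2}$ after $n$ requests, whatever the library size [5]. For i.i.d. data, exp-concave learning in dimension $N$ has excess risk of order $N/n$ [6]–[8]. Under drift, a common observation window can be chosen from the data [9]–[11]. The guarantees of [9], [10] balance a square-root statistical error against the drift, which gives the order $\rho^{1/3}$ for a drift of $\rho$ per step. Brock and Nagler [12], [13] prove fast rates for weighted risk minimization with mixing data, and obtain drift terms of second order. Their estimation bounds involve covering numbers and a condition that compares $L_2$ norms across time. None of these results determines the optimal offloading loss difference.

In this paper, we determine it for large libraries. Our findings are as follows: (1) the policy of [1] has statistical error $\min\{(D/n)^{2/3},N/n\}$, so its training time need not grow with $N$; (2) without drift, this rate is optimal for every $N\ge6D$; (3) under drift, a policy that gives each file its own window has a tracking error of order $\sqrt\rho$, up to a logarithm, without knowing $\rho$; (4) when $\rho$ is known, this policy is minimax optimal for large libraries in all the parameters, including the logarithm; and (5) the counts of a fixed common window cannot give an order better than $\rho^{2/5}$.

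Several tools are borrowed. That exp-concavity implies a variance bound is well known; see [7]. We use offset processes [14], localization [15], blocking [16], and Assouad's method [17]. The truncation in Lemma 1 is the one familiar from estimation over $\ell_1$ balls [18]. Windows are selected by Lepski's method, whose local form is known to outperform a single bandwidth for inhomogeneous signals [19]. The step specific to caching is that, apart from $2D$ exceptions, the files used by an optimal policy have popularities within a factor of two. This lets us sum the errors over all window lengths without losing a second logarithm.

Section II describes the model and Section III states the problem. Section IV contains the main results. Sections V and VI apply them to specific request models and to cache updates, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

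We use the network of [1]. Users and sBSs form independent Poisson point processes with densities $\lambda_u$ and $\lambda_s$. A user reaches the sBSs within distance $\gamma$, whose mean number is $\kappa=\lambda_s\pi\gamma^2$. There are $N$ files of $B$ bits each. Each sBS fills its cache with $M$ independent draws from a *policy* $\pi=(\pi_1,\dots,\pi_N)$ in the probability simplex. A file that no neighboring sBS holds is sent at rate $R_0$ by the base station (BS). The BS observes the requests of the $n_u$ users within distance $R$ of it.

### A. User Request Model

The *traffic pattern* consists of these users and the instants of their requests. As in [1], it is independent of which files are chosen. Except in Section V, probabilities are conditional on the pattern.

Different users are independent. A request in slot $s$ has marginal law $p^{(s)}$, the popularity profile. The requests of one user may be dependent.

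Consider the joint law of the requests in slots up to $s$ and the requests in slots from $s+a$ onward. Let $\beta(a)$ be the supremum, over $s$ and over patterns, of the total variation distance between this law and the product of its two marginals. Splitting off one block at a time gives the standard *blocking property* [16]: if blocks of consecutive slots are separated by gaps of $c_1,c_2,\dots$ slots, their joint law is within $\sum_i\beta(c_i)$ of the product of their laws. Under this product law, the requests of distinct (user, block) pairs are mutually independent.

The analysis of the policy of [1] needs nothing more. For the tracking results, fix integers $a,m\ge1$ with $ma\le t$. Divide the last $ma$ slots into blocks of $a$ slots, numbered $1,\dots,m$ *backward* from slot $t$.

**Assumption A.** Each block contains a request, and no user makes more than a fraction $1/U$ of the requests of a block, where $U\ge1$.

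**Assumption B.** $\|p^{(s)}-p^{(s')}\|_1\le\rho$ whenever $|s-s'|\le a$.

The BS can compute $U$ from the pattern. If no block is empty, $U=1$ is always admissible.

## III. Problem Statement

The offloading loss of a policy $\pi$ under a profile $p$ is [1, Theorem 1]
$$\mathcal T(\pi,p)=\sum_{i=1}^Np_i\,g(\pi_i),\qquad g(x)=\frac B{R_0}e^{-\kappa[1-(1-x)^M]}.$$
(The formula in [1] has $\lambda_u$ in place of $\lambda_s$. Our proofs treat $\kappa>0$ as a free parameter.) Define
$$D=\kappa M+M-1,\qquad H=\frac B{R_0}\frac{\kappa M}{D}\le\frac B{R_0},\qquad \phi(n)=\min\Big\{\Big(\frac Dn\Big)^{2/3},\frac Nn\Big\}.$$
We assume $D\ge1$, which holds if $M\ge2$ or $\kappa\ge1$. For $\kappa\ge1$, $D$ is within a factor of two of the mean cache space $\kappa M$ that a user can reach.

A policy $\hat\pi$ is computed from slots $1,\dots,t$ and used in slot $t+T$, where $T\ge1$. Its offloading loss difference is
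$$\Delta_{\mathcal T}(t,T)=\mathcal T(\hat\pi,p^{(t+T)})-\min_\pi\mathcal T(\pi,p^{(t+T)}).$$

The policy of [1] minimizes $\mathcal T(\cdot,\hat p)$, where $\hat p$ is the empirical distribution of all $r_t$ observed requests. For this policy, [1, Theorem 4] states the PAC bound
$$\Delta_{\mathcal T}(t,T)<2\mathfrak R+\mathfrak D+\frac B{R_0}S,\qquad S=\frac{N\alpha_{\max}a_{\max}}{\alpha_{\min}a_{\min}}\sqrt{\frac{a_{\max}\log(2/\delta')}{t}}.\tag{1}$$
Here time is cut into blocks with lengths in $[a_{\min},a_{\max}]$, and a block of $a_i$ slots is likely to contain between $\alpha_{\min}n_ua_i$ and $\alpha_{\max}n_ua_i$ requests. The number $\delta'<1/2$ is what remains of the failure probability after accounting for mixing and for atypical traffic. The term $\mathfrak R$ is a Rademacher complexity. The discrepancy $\mathfrak D$ is the larger, over the even and the odd blocks, of $\sup_\pi\sum_ig(\pi_i)d_i$, where $d_i$ is the average of $|p_i^{(s)}-p_i^{(t+T)}|$ over the requests in those blocks.

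We seek the correct order of $\Delta_{\mathcal T}(t,T)$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and logarithms are natural.

## IV. Main Results

Write $g=B/R_0-Hh$, where
$$h(x)=\frac D{\kappa M}\Big(1-e^{-\kappa[1-(1-x)^M]}\Big).$$
Let $G(\pi,p)=[\mathcal T(\pi,p)-\min_{\pi'}\mathcal T(\pi',p)]/H$ be the normalized excess loss. Put $\|u\|_p^2=\sum_ip_iu_i^2$ and
$$\mathcal U=\{u\in\mathbb R^N:\|u\|_\infty\le2,\ \|u\|_1\le2D\}.$$
Our first result is deterministic. It takes the place of the uniform deviation bound used in [1].

**Theorem 1.** *Let $\pi^*$ be optimal for a profile $p$, let $\pi$ be any policy, and set $u_i=h(\pi_i)-h(\pi_i^*)$.*

*(a) $u\in\mathcal U$ and $\frac14\|u\|_p^2\le G(\pi,p)\le2$.*

*(b) $G(\pi,p')\le G(\pi,p)+2\|p-p'\|_1$ for every profile $p'$.*

*If $\pi$ minimizes $\mathcal T(\cdot,q)$ for a nonnegative vector $q$, not necessarily normalized, then also:*

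*(c) $G(\pi,p)\le\langle q-p,u\rangle$.*

*(d) There is $\theta\ge0$ such that $q_i\in[\theta,2\theta]$ for all but at most $2D$ of the files with $\pi_i>0$.*

**Proof.** See Appendix A.

We now improve (1) without changing the policy. Let $\bar p=\mathbb E\hat p$, the average of the profiles over the observed requests. With $0/0=0$, let
$$\chi_\triangle(p,p')=\sum_i\frac{(p_i-p_i')^2}{p_i+p_i'}\le\|p-p'\|_1 .$$

**Theorem 2.** *Cut the first $t$ slots into blocks of lengths $a_1,\dots,a_k$. Suppose that $r_t\ge1$. Let $b$ be the largest number of requests made by one user in one block, and let $n=r_t/b$. For $\delta\in(0,1)$, with probability at least $1-\delta-\sum_{i=2}^{k-1}\beta(a_i)$, the policy of [1] satisfies, for all $T$,*
$$\Delta_{\mathcal T}(t,T)\le CH\Big[\phi(n)+\frac{\log(2/\delta)}n+\chi_\triangle(\bar p,p^{(t+T)})\Big].\tag{2}$$

**Proof.** See Appendix B.

Under drift, a better policy is available. Assumption B limits the total movement of the profile, so only a few files can change quickly. The others can be estimated over long windows.

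**Per-file window policy.** Suppose that $n=Um\ge3D$, and fix $\delta\in(0,1]$. Let $w_j=2^j\lceil D/U\rceil$ for $0\le j\le J$, where $J$ is the largest index with $2w_J-1\le m$. Such an index exists because $n\ge3D$. Let $Z_\ell$ be the empirical distribution of the requests in block $\ell$, and set
$$\hat p^{\,j}=\frac1{w_j}\sum_{\ell=1}^{w_j}Z_{2\ell-1},\qquad \Lambda=2\log\frac nD+\log\frac1\delta,\qquad \sigma_j=2\sqrt{\frac\Lambda{Uw_j}}.$$
For each file $i$, let $\hat\jmath(i)$ be the largest $j$ such that
$$\Big|\sqrt{\hat p_i^{\,j}}-\sqrt{\hat p_i^{\,k}}\Big|\le4\sigma_k\quad\text{for all }k\le j.\tag{3}$$
Put $q_i=\hat p_i^{\,\hat\jmath(i)}$, and let $\hat\pi$ minimize $\mathcal T(\cdot,q)$. The policy does not use $\rho$.

**Theorem 3.** *Under Assumptions A and B, with probability at least $1-2\delta-m\beta(a)$, the per-file window policy satisfies, for all $T$,*
$$\Delta_{\mathcal T}(t,T)\le CH\Big[\Big(\frac Dn\Big)^{2/3}+\frac{\log(1/\delta)}n+\sqrt{\frac{D\rho\Lambda}U}+\rho\Big\lceil\frac Ta\Big\rceil\Big].\tag{4}$$
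*With $\delta=1$, $\mathbb E\Delta_{\mathcal T}(t,T)$ is at most the right side of (4) plus $2Hm\beta(a)$.*

**Proof.** See Appendix C.

For the converse, let $t=ma$, and let each of $U$ users make one request per slot. Let $\mathcal C$ be the class of request laws of Section II that satisfy Assumption B and have $\beta(a)=0$. Define
$$\mathcal M=\inf_{\hat\pi}\ \sup_{\mathcal C}\ \mathbb E\Delta_{\mathcal T}(t,T).$$
The infimum is over all rules, possibly randomized, that know the parameters of the class. Set $\Gamma=D\rho/U$ and $\psi(\Gamma)=\sqrt{\Gamma\log(e/\Gamma)}$ for $0<\Gamma\le1$, with $\psi(0)=0$ and $\psi(\Gamma)=1$ for $\Gamma>1$. The following is our main result.

**Theorem 4.** *Let*
$$\mathcal E=\min\Big\{1,\ \Big(\frac D{Um}\Big)^{2/3}+\psi(\Gamma)+\rho\Big\lceil\frac Ta\Big\rceil\Big\}.$$

*(a) $\mathcal M\le CH\mathcal E$ for every $N$, and $\mathcal M\ge cH\mathcal E$ if $N\ge63D/\mathcal E$.*

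*(b) If $\rho=0$ and $N\ge6D$, then $cH\min\{1,\phi(Um)\}\le\mathcal M\le CH\min\{1,\phi(Um)\}$.*

**Proof.** See Appendix D.

Shortening the history used by the policy of [1] does not achieve this rate.

**Theorem 5.** *In the setting of Theorem 4, let $0<\Gamma\le1$ and $N\ge9D\,\Gamma^{-2/5}$, and fix $1\le w\le m$. If a rule depends on the data only through the total number of requests for each file in the last $w$ blocks, then*
$$\sup_{\mathcal C}\mathbb E\Delta_{\mathcal T}(t,T)\ge cH\,\Gamma^{2/5}.$$

**Proof.** See Appendix E.

**Remarks:**

1. For $N\ge2$, (2) implies (1) up to an absolute constant. On the typical traffic event of [1], $n\ge\alpha_{\min}t/(\alpha_{\max}a_{\max})$. With $\delta=\delta'$, the first two terms in the bracket of (2) therefore sum to at most $2S^2$. Taking $\pi$ concentrated on a file with the smallest $d_i$ shows that $H\chi_\triangle\le2\mathfrak D$. Finally, (1) is trivial when $S>1$. Thus $S$ is squared and $\mathfrak R$ disappears, even before the library-independent branch of $\phi$ is used.

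2. The effective sample size $n$ in (2) grows with the number of comparably active users, whereas $S$ does not decrease at any such rate. The drift term in (2) is of second order in small relative changes of the profile, in the spirit of [13].

3. Fix $D,U,a,T$, and let the history and the library be sufficiently large. As $\rho\to0$, the minimax rate is $\sqrt{\rho\log(1/\rho)}$. The best fixed window has rate $\rho^{2/5}$: the lower bound is Theorem 5, and the upper bound is Theorem 2 applied to the last $\lceil D\Gamma^{-3/5}/U\rceil$ blocks.

4. The upper bound in Theorem 4(a) uses $\rho$ only to discard old blocks. If $\rho$ is unknown, Theorem 3 gives the same bound with $\log(n/D)$ in place of $\log(e/\Gamma)$.

## V. Bernoulli and Poisson Requests

In the Bernoulli model, each user makes a request in each slot independently with probability $p_r$. In the Poisson model, each user makes requests at rate $\lambda_r$, and a slot has duration $\Delta$. The mean number of requests of a user in a block is $\nu=p_ra$ or $\nu=\lambda_r\Delta a$, respectively.

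**Theorem 6.** *In either model, given $n_u\ge1$, Assumption A holds with*
$$U=\max\Big\{1,\frac{n_u\nu}{4\nu+2\log(mn_u/\delta)}\Big\},$$
*except on a set of patterns of probability at most $\delta+me^{-n_u\nu/8}$.*

**Proof.** The count $X$ of one user in one block satisfies $\mathbb Ee^X\le e^{(e-1)\nu}$. Hence $X>2\nu+\log(mn_u/\delta)$ with probability at most $\delta/(mn_u)$. By the Chernoff bound, a block has fewer than $n_u\nu/2$ requests with probability at most $e^{-n_u\nu/8}$. A union bound finishes the proof. ∎

If $\nu\ge\log(mn_u/\delta)$, then $U\ge n_u/6$. Moreover, $n_u\ge\lambda_u\pi R^2/2$ except with probability $e^{-\lambda_u\pi R^2/8}$. The first term of (4) therefore decreases as $\lambda_u^{-2/3}$. The tracking term decreases as $\lambda_u^{-1/2}$, up to the logarithm.

## VI. Cache Update Algorithm

Theorem 3 leads to the following procedure, repeated every $T$ slots.

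1. Compute $U$ and the estimates $\hat p^{\,0},\dots,\hat p^{\,J}$ from the last $m$ blocks.
2. Select a window for each file by (3), and form $q$.
3. Solve the convex program $\min_\pi\mathcal T(\pi,q)$, and refill the caches from its solution.

Theorem 4 identifies the resources required. In its setting, and for small $\varepsilon$, the following conditions are necessary and sufficient, up to absolute constants, for guaranteeing $\mathbb E\Delta_{\mathcal T}(t,T)\le H\varepsilon$ for libraries of every size:
$$t\gtrsim\frac{aD}{U\varepsilon^{3/2}},\qquad U\gtrsim\frac{D\rho\log(1/\varepsilon)}{\varepsilon^2},\qquad \rho\Big\lceil\frac Ta\Big\rceil\lesssim\varepsilon .$$
They give the training time, the number of users needed to follow the drift, and the longest admissible refresh period.

## VII. Concluding Remarks

We have given a library-independent PAC bound for the policy of [1], and a policy that attains the minimax offloading loss difference for large libraries. The upper bounds allow general $\beta$-mixing requests and every $N$. The matching converse concerns dependence of finite range and, under drift, libraries with $N\ge63D/\mathcal E$. We have not determined the exact rate for smaller drifting libraries, or whether the larger logarithm is necessary when $\rho$ is unknown. The constants have not been optimized.

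## Appendix A: Proof of Theorem 1

Let $g_0(x)=e^{-\kappa[1-(1-x)^M]}\le1$. Then
$$h'(x)=D(1-x)^{M-1}g_0(x),$$
$$-h''(x)=Dg_0(x)\big[(M-1)(1-x)^{M-2}+\kappa M(1-x)^{2M-2}\big],$$
where the first summand is absent if $M=1$. The bracket lies between $D(1-x)^{2M-2}$ and $D$. Also, $h(1)\le(1+1/\kappa)\min\{1,\kappa\}\le2$. Consequently,
$$0\le h(x)\le\min\{2,Dx\},\qquad (h')^2\le-h''\le D^2,\qquad \frac D2\le h'\le D\ \text{ on }\Big[0,\frac1{2D}\Big].\tag{5}$$

(a) We have $G(\pi,p)=-\langle p,u\rangle$. The first part of (5) gives $u\in\mathcal U$ and $G\le2$. By the second part, $e^h$ is concave, so $e^{u_i}-1\le h'(\pi_i^*)(\pi_i-\pi_i^*)$. First-order optimality of $\pi^*$ then gives $\sum_ip_i(e^{u_i}-1)\le0$. Hence
$$G(\pi,p)\ge\sum_ip_i(e^{u_i}-1-u_i)\ge\tfrac14\|u\|_p^2,$$
because $(e^y-1-y)/y^2$ is increasing and exceeds $1/4$ at $y=-2$.

(b) Let $\pi'$ be optimal for $p'$. Then $G(\pi,p')=\sum_ip_i'[h(\pi_i')-h(\pi_i)]$. Replacing $p'$ by $p$ changes this sum by at most $2\|p-p'\|_1$, and the new sum is at most $G(\pi,p)$.

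(c) Optimality of $\pi$ for $q$ gives $\langle q,u\rangle\ge0$.

(d) By the optimality conditions, $q_ih'(\pi_i)$ has a common value, say $D\theta$, on the support of $\pi$. At most $2D$ files have $\pi_i>1/(2D)$. For the other files in the support, (5) gives $q_i\in[\theta,2\theta]$. ∎

## Appendix B: Proof of Theorem 2

We use the following consequence of the Klein–Rio inequality [20, Theorem 1.1]. Let $W$ be the supremum of a countable family of sums $\sum_ks^k(Y_k)$, where the $Y_k$ are independent. Suppose that each summand is centered and bounded in absolute value by $b_0$, and that each sum has variance at most $V$. Then, with probability at least $1-e^{-z}$,
$$W\le\mathbb EW+\sqrt{(2V+4b_0\mathbb EW)z}+3b_0z\le2\mathbb EW+\sqrt{2Vz}+4b_0z.\tag{6}$$

**Lemma 1.** *Let $Y_k$ be independent random probability vectors, and let $0\le\omega_k\le1/n$ with $\sum_k\omega_k\le1$. Put $\mu=\sum_k\omega_k\mathbb EY_k$, $\xi=\sum_k\omega_kY_k-\mu$, and*
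$$\Xi=\sup_{u\in\mathcal U}\Big\{\langle\xi,u\rangle-\tfrac1{16}\|u\|_\mu^2\Big\}.$$
*For every $z>0$, $\Xi\le528\,\phi(n)+192z/n$ with probability at least $1-e^{-z}$.*

**Proof.** Coordinates with $\mu_i=0$ have $\xi_i=0$ and can be omitted. Each $\xi_i$ is a sum of independent centered variables bounded by $1/n$, and
$$\mathbb E\xi_i^2\le\frac{\mu_i}n,\qquad\mathbb E\xi_i^4\le\frac{3\mu_i^2}{n^2}+\frac{\mu_i}{n^3}.$$

Define $\Xi_0$ like $\Xi$, with $1/64$ in place of $1/16$. Maximizing each coordinate without constraints gives $\Xi_0\le16\sum_i\xi_i^2/\mu_i$, so $\mathbb E\Xi_0\le16N/n$.

For a bound free of $N$, fix $\tau>0$. The constraints $\|u\|_1\le2D$ and $\|u\|_\infty\le2$ give
$$\Xi_0\le2D\tau+\sum_i\sup_{0\le y\le2}\Big\{(|\xi_i|-\tau)y-\frac{\mu_iy^2}{64}\Big\}\le2D\tau+\sum_i\min\Big\{\frac{16\xi_i^4}{\mu_i\tau^2},\frac{2|\xi_i|^3}{\tau^2}\Big\}.$$
If $\mu_i\ge1/n$, then $\mathbb E\xi_i^4\le4\mu_i^2/n^2$. Otherwise, $\mathbb E|\xi_i|^3\le(\mathbb E\xi_i^2\,\mathbb E\xi_i^4)^{1/2}\le2\mu_i/n^2$. In both cases the $i$th minimum has mean at most $64\mu_i/(n\tau)^2$. Choosing $\tau=(Dn^2)^{-1/3}$ gives $\mathbb E\Xi_0\le66(D/n)^{2/3}$. Thus $\mathbb E\Xi_0\le66\,\phi(n)$.

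Let $r=64(132\,\phi(n)+48z/n)$ and
$$W=\sup\{\langle\xi,u\rangle:u\in\mathcal U,\ \|u\|_\mu^2\le r\}.$$
The supremum can be restricted to a countable dense set, and $\mathbb EW\le r/64+66\,\phi(n)$. In (6) we may take $b_0=4/n$. We may take $V=r/n$, since $\langle Y_k,u\rangle^2\le\sum_iY_{k,i}u_i^2$. Using $\sqrt{2rz/n}\le r/64+32z/n$, we obtain, with probability at least $1-e^{-z}$,
$$W\le\frac{3r}{64}+132\,\phi(n)+\frac{48z}n=\frac r{16}.$$
On this event, $\langle\xi,u\rangle\le r/16$ whenever $u\in\mathcal U$ and $\|u\|_\mu^2\le r$. If $\|u\|_\mu^2>r$, apply this to $ru/\|u\|_\mu^2$ to get $\langle\xi,u\rangle\le\|u\|_\mu^2/16$. Hence $\Xi\le r/16$. ∎

To prove the theorem, index by $l$ the (user, block) pairs that contain a request. Let $Y_l$ be the empirical distribution of the requests of pair $l$, and let $\omega_l\le1/n$ be its share of all requests. Then $\hat p=\sum_l\omega_lY_l$.

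Apply the blocking property and Lemma 1, with $z=\log(2/\delta)$, separately to the even and the odd blocks. The two mean vectors add up to $\bar p$. With the stated probability, therefore,
$$\langle\hat p-\bar p,u\rangle\le\tfrac1{16}\|u\|_{\bar p}^2+C\varepsilon_n\quad\text{for all }u\in\mathcal U,$$
where $\varepsilon_n=\phi(n)+\log(2/\delta)/n$.

Let $p=p^{(t+T)}$, $e_i=|\bar p_i-p_i|$ and $G=G(\hat\pi,p)$, and take $u$ from Theorem 1. Since $\|u\|_{\bar p}^2\le\|u\|_p^2+2\sum_ie_i|u_i|$, Theorem 1(c) gives
$$G\le\tfrac1{16}\|u\|_p^2+\tfrac98\sum_ie_i|u_i|+C\varepsilon_n .$$
For every $i$,
$$\tfrac98e_i|u_i|\le\tfrac1{16}p_iu_i^2+\frac{16e_i^2}{p_i+\bar p_i}.$$
If $e_i\le p_i$, this follows from the arithmetic–geometric mean inequality and $p_i+\bar p_i\le3p_i$. If $e_i>p_i$, it follows from $|u_i|\le2$ and $p_i+\bar p_i\le3e_i$. Thus
$$G\le\tfrac18\|u\|_p^2+16\chi_\triangle(\bar p,p)+C\varepsilon_n.$$
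By Theorem 1(a), the first term is at most $G/2$, and (2) follows. ∎

## Appendix C: Proof of Theorem 3

By the blocking property, we may treat the odd blocks as independent. This changes probabilities by at most $m\beta(a)$, and the expected loss difference by at most $2Hm\beta(a)$. We may also assume $D\rho/U\le1$, since otherwise (4) follows from $G\le2$.

Let $n_j=Uw_j$ and $\mu^j=\mathbb E\hat p^{\,j}$. By Assumption A, $\hat p^{\,j}=\sum_l\omega_l^jY_l$, where the $Y_l$ are the independent empirical distributions of the (user, block) pairs and $\omega_l^j\le1/n_j$. The definition of $J$ gives $n/4\le n_J\le n$ and $2^J\le n/D$.

We first bound $G=G(\hat\pi,p)$ for the reference profile $p=\mu^0$. Let $\pi^*$ and $u$ be as in Theorem 1, with $\pi=\hat\pi$. Every profile in block $2\ell-1$ is within $\ell_1$ distance $(2\ell-1)\rho$ of $p^{(t)}$, so $\|\mu^j-p^{(t)}\|_1\le\rho w_j$. With $A=4\rho\Lambda/U$, it follows that
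$$\|\mu^j-p\|_1\le2\rho w_j=\frac{2A}{\sigma_j^2},\qquad\|p-p^{(t+T)}\|_1\le\frac{D\rho}U+2\rho\Big\lceil\frac Ta\Big\rceil.\tag{7}$$

**Step 1: Files with atypical counts.** Call file $i$ *good* if $\big|\sqrt{\hat p_i^{\,j}}-\sqrt{\mu_i^j}\big|\le\sigma_j$ for all $j$, and *bad* otherwise. Let $Q=\sum_{i\text{ bad}}(p_i+q_i)$. We bound $\mathbb EQ$ directly, which avoids a union bound over the library.

Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\lambda$. The Chernoff bound for either tail at level $y$ has exponent $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$. Hence
$$\Pr\{|\sqrt X-\sqrt\lambda|>\sqrt\Lambda\}\le2e^{-\Lambda}.$$
This applies to $X=n_j\hat p_i^{\,j}$. Replacing one $Y_l$ by an independent copy changes $\sqrt X$ by at most one, preserves the law of $X$, and makes it independent of $Y_l$. Since $\sqrt{n_j}\,\sigma_j=2\sqrt\Lambda\ge1+\sqrt\Lambda$, we conclude that, for every $l$,
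$$\Pr\{i\text{ bad}\mid Y_l\}\le2(J+1)e^{-\Lambda}.$$
Multiplying by $\omega_l^jY_{l,i}$, taking expectations and summing over $l$ gives
$$\mathbb E\big[\hat p_i^{\,j}\mathbf 1\{i\text{ bad}\}\big]\le2(J+1)e^{-\Lambda}\mu_i^j.$$
Now use $q_i\le\sum_j\hat p_i^{\,j}$ and $(J+1)(J+2)\le3\cdot2^J$ to obtain
$$\mathbb EQ\le2(J+1)(J+2)e^{-\Lambda}\le\frac{6\delta D}n.\tag{8}$$

**Step 2: The error of a good file.** Let $j^*$ be the largest $j$ such that $\big|\sqrt{\mu_i^k}-\sqrt{p_i}\big|\le\sigma_k$ for all $k\le j$. It exists because $\mu^0=p$. For $k\le j^*$ we have $\big|\sqrt{\hat p_i^{\,k}}-\sqrt{p_i}\big|\le2\sigma_k$. So $j^*$ passes the test (3), and $\hat\jmath(i)\ge j^*$. With $j(i)=\min\{j^*+1,J\}$, this gives
$$|\sqrt{q_i}-\sqrt{p_i}|\le6\sigma_{j^*}\le9\sigma_{j(i)}.\tag{9}$$
Writing $j=j(i)$, define
$$z_i=\min\big\{|\mu_i^j-p_i|,\ \sigma_j\max(\sigma_j,\sqrt{p_i})\big\}.$$

If $j^*<J$, then $\big|\sqrt{\mu_i^j}-\sqrt{p_i}\big|>\sigma_j$, so the minimum equals its second entry. By (9),
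$$|q_i-p_i|\le9\sigma_j(2\sqrt{p_i}+9\sigma_j)\le99z_i.$$

If $j^*=J$, then $q_i=\hat p_i^{\,J}$ and $|\mu_i^J-p_i|\le\sigma_J(2\sqrt{p_i}+\sigma_J)$. Hence $|\mu_i^J-p_i|\le3z_i$.

Let $I$ be the set of good files with $j^*=J$, and let $\Xi$ be the variable of Lemma 1 for $\hat p^{\,J}$. The restriction of $u$ to $I$ belongs to $\mathcal U$, so
$$\sum_{i\in I}(\hat p_i^{\,J}-\mu_i^J)u_i\le\Xi+\tfrac1{16}\sum_{i\in I}\mu_i^Ju_i^2\le\Xi+\tfrac1{16}\|u\|_p^2+\tfrac38\sum_{i\in I}z_i|u_i|.$$
Combining these bounds with Theorem 1(c) yields
$$G\le\Xi+2Q+\tfrac1{16}\|u\|_p^2+99\sum_{i\text{ good}}z_i|u_i|.\tag{10}$$

**Step 3: Summing over the windows.** If $\rho=0$, the last sum vanishes. Otherwise put $\tau=\sqrt{A/D}$, so that $D\tau=A/\tau=\sqrt{AD}$. By (7), for every $j$,
$$\sum_{i\text{ good}:\ j(i)=j}z_i\le\frac{2A}{\sigma_j^2}.\tag{11}$$

Files with $z_i\le\tau$ contribute at most $2D\tau$ to $\sum_iz_i|u_i|$. Files with $\sigma_{j(i)}^2\ge\tau/18$ contribute at most $144A/\tau$, by (11), because $|u_i|\le2$ and $\sigma_j^{-2}$ doubles with $j$.

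Let $F$ be the set of the remaining good files with $u_i\ne0$. For $i\in F$ and $j=j(i)$, the definition of $z_i$ forces
$$18\sigma_j^2<\tau<z_i\le\sigma_j\sqrt{p_i}.\tag{12}$$
In particular $\sqrt{p_i}>18\sigma_j$, and (9) gives $p_i/4\le q_i\le9p_i/4$.

Since $u_i\ne0$, each $i\in F$ lies in the support of $\hat\pi$ or of $\pi^*$. Apply Theorem 1(d) to both policies. Apart from at most $4D$ exceptions, the values $p_i$ with $i\in F$ lie in at most two intervals of the form $[\vartheta,18\vartheta]$ with $\vartheta>0$.

By (12), each exceptional file has $z_i^2/p_i\le\sigma_j^2\le\tau$. For a file in one of the intervals, (12) gives $z_i^2/p_i\le z_i\sigma_j/\sqrt\vartheta$ and $\sigma_j>\tau/\sqrt{18\vartheta}$. By (11), the sum of $z_i^2/p_i$ over that interval is at most
$$\frac{2A}{\sqrt\vartheta}\sum_{j:\ \sigma_j>\tau/\sqrt{18\vartheta}}\frac1{\sigma_j}\le\frac{2\sqrt{18}}{1-2^{-1/2}}\cdot\frac A\tau\le\frac{29A}\tau .$$
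Hence $\sum_{i\in F}z_i^2/p_i\le62\sqrt{AD}$. On $F$ we use $99z_i|u_i|\le p_iu_i^2/16+4\cdot99^2z_i^2/p_i$. Then (10) becomes
$$G\le\Xi+2Q+\tfrac18\|u\|_p^2+C\sqrt{AD},$$
and Theorem 1(a) gives $G\le2\Xi+4Q+C\sqrt{AD}$.

**Step 4: Conclusion.** By Theorem 1(b), (7) and $D\rho/U\le1$,
$$G(\hat\pi,p^{(t+T)})\le2\Xi+4Q+C\sqrt{D\rho\Lambda/U}+4\rho\lceil T/a\rceil.$$
By Lemma 1 and $n_J\ge n/4$, we have $\Xi\le C[(D/n)^{2/3}+\log(1/\delta)/n]$ except with probability $\delta$. By (8) and Markov's inequality, $Q\le6D/n\le6(D/n)^{2/3}$ except with probability $\delta$. This proves (4).

For the expectation, integrate the tail bound of Lemma 1, and use (8) and $1/n\le(D/n)^{2/3}$. ∎

## Appendix D: Proof of Theorem 4

**Upper bounds.** If $Um<3D$, $\Gamma\ge1$ or $\rho\ge1$, the bound in (a) follows from $G\le2$. Otherwise, apply Theorem 3 with $\delta=1$ to the last
$$m'=\min\{m,\lceil3D\Gamma^{-3/4}/U\rceil\}$$
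blocks, with $m'=m$ if $\rho=0$. Then $n'=Um'\ge3D$ and $(D/n')^{2/3}\le(D/(Um))^{2/3}+\sqrt\Gamma$. For $\rho>0$,
$$n'/D\le3\Gamma^{-3/4}+\rho/\Gamma\le4/\Gamma,$$
so $\Lambda\le C\log(e/\Gamma)$. This proves the upper bound in (a). The upper bound in (b) follows by integrating (2), with blocks of length $a$ and $n=Um$.

**A family of profiles.** Take integers $d\ge2D$ and $L\ge2$ with $dL\le N$, and form $d$ disjoint groups of $L$ files. A vector $v\in\{1,\dots,L\}^d$ marks one file in each group. For $\epsilon\in[0,1]$, the profile $p^{v,\epsilon}$ gives probability $(1+\epsilon)/(d(L+\epsilon))$ to each marked file and $1/(d(L+\epsilon))$ to each other file in the groups. The total marked mass $(1+\epsilon)/(L+\epsilon)$ has derivative at most $1/L$, so
$$\|p^{v,\epsilon}-p^{v,\epsilon'}\|_1\le2|\epsilon-\epsilon'|/L.\tag{13}$$

By concavity, monotonicity and symmetry, $p^{v,\epsilon}$ has an optimal policy that equals some $x_+$ on the marked files, some $x_-$ on the other files in the groups, and zero elsewhere. Since $x_++(L-1)x_-=1/d$, both values are at most $1/(2D)$.

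Let $\epsilon>0$. If $x_-=0$, then (5) gives $h(x_+)-h(x_-)\ge D/(2d)$. If $x_->0$, optimality gives $h'(x_-)\ge(1+\epsilon)h'(x_+)$. By (5), this implies $x_+-x_-\ge\epsilon/(2D)$, and so $h(x_+)-h(x_-)\ge\epsilon/4$. In both cases,
$$h(x_+)-h(x_-)\ge\eta:=\tfrac14\min\{D/d,\epsilon\}.$$

Given a policy $\pi$, let $\hat v_k$ be the file of group $k$ with the largest $\pi_i$, with ties broken by index. Suppose that this file $i'$ differs from the marked file $i$. Then $u_{i'}-u_i\ge\eta$, so $u_i^2+u_{i'}^2\ge\eta^2/2$. Both files have probability at least $1/(2dL)$. Theorem 1(a) therefore gives
$$G(\pi,p^{v,\epsilon})\ge\frac{\min\{D/d,\epsilon\}^2}{256L}\cdot\frac{|\{k:\hat v_k\ne v_k\}|}d.\tag{14}$$

**A testing bound.** Draw $v$ uniformly. In block $\ell$, let each user independently draw one file from $p^{v,\epsilon_\ell}$ and request it throughout the block. Use the same scheme in blocks of length $a$ after slot $t$. For each $v$ we then have $\beta(a)=0$. By (13), Assumption B holds if $\epsilon$ changes by at most $\rho L/2$ between adjacent blocks. Let $\epsilon_*>0$ be its value in slot $t+T$. We claim that
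$$U\sum_{\ell=1}^m\epsilon_\ell^2\le\frac{dL\log L}{16}\quad\Longrightarrow\quad\mathbb E\,G(\hat\pi,p^{v,\epsilon_*})\ge\frac{\min\{D/d,\epsilon_*\}^2}{1024L}\tag{15}$$
for every rule $\hat\pi$.

Fix a group $k$ and the marks of the other groups. Let $P_i$ be the law of the observations when $v_k=i$. Let $P_0$ be their law when the mass $1/d$ of group $k$ is spread evenly over its files. For one draw in block $\ell$, the chi-square divergence between the two is at most $\epsilon_\ell^2/(dL)$. By independence,
$$\chi^2(P_i\|P_0)\le L^{1/16}-1\le L/16.$$
Two applications of the Cauchy–Schwarz inequality give
$$\frac1L\sum_{i=1}^LP_i\{\hat v_k=i\}\le\frac1L+\frac1L\sum_{i=1}^L\sqrt{\frac L{16}P_0\{\hat v_k=i\}}\le\frac1L+\frac14\le\frac34 .$$
Each mark is thus missed with probability at least $1/4$, and (14) proves (15).

We apply (15) three times, using $\lceil2D\rceil\le3D$.

**(i) Finite history.** Let $N\ge6D$ and $n=Um$. Take $L=2$,
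$$d=\max\big\{\lceil2D\rceil,\ \lfloor\min(N/2,D^{2/3}n^{1/3})\rfloor\big\},$$
and a constant $\epsilon$ with $\epsilon^2=\min\{1,d/n\}/16$. Then $2d\le N$, and the condition in (15) holds.

If $n\ge D$, then $n\phi(n)/4\le d\le3D^{2/3}n^{1/3}$, and the second inequality gives $(D/d)^2\ge d/(27n)$. If $n<D$, then $D/d\ge1/3$ and $\epsilon=1/4$. In both cases, $\mathcal M\ge cH\min\{1,\phi(n)\}$. This completes the proof of (b).

**(ii) Recent drift.** Let $\rho>0$. We may assume $\Gamma\le1$, since decreasing $\rho$ shrinks $\mathcal C$. Take $d=\lceil2D\rceil$ and $L=\lceil6/\psi(\Gamma)\rceil\le7/\psi(\Gamma)$. Let $\epsilon_\ell=\max\{0,1-\ell\rho L/2\}$, and let $\epsilon=1$ after slot $t$.

Comparison with an integral gives $\sum_{\ell\ge1}\epsilon_\ell^2\le2/(3\rho L)$. So the condition in (15) holds if $L^2\log L\ge16/(3\Gamma)$. With $y=\log(e/\Gamma)\ge1$,
$$\log L\ge\log6+\frac{y-1}2-\frac{\log y}2\ge\frac y4,\qquad\text{so}\qquad L^2\log L\ge\frac{36}{\Gamma y}\cdot\frac y4=\frac9\Gamma .$$
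Hence $\mathcal M\ge cH\psi(\Gamma)$ whenever $N\ge21D/\psi(\Gamma)$.

**(iii) Outdated caches.** Let $\zeta=\min\{1,\rho\lceil T/a\rceil\}>0$. Take $d=\lceil2D\rceil$ and $L=\lceil2/\zeta\rceil\le3/\zeta$. Let $\epsilon=0$ up to slot $t$, and $\epsilon=\min\{1,k\rho L/2\}$ in the $k$th block after $t$. Then $\epsilon_*=1$, and (15) gives $\mathcal M\ge cH\zeta$ whenever $N\ge9D/\zeta$.

**Conclusion.** Suppose that $N\ge63D/\mathcal E$, and put $\zeta_0=\min\{1,(D/n)^{2/3}\}$. One of $\zeta_0$, $\psi(\Gamma)$ and $\zeta$ is at least $\mathcal E/3$. If it is $\psi(\Gamma)$ or $\zeta$, the library is large enough for (ii) or (iii), respectively. If it is $\zeta_0$, then
$$N/n\ge21(D/n)/\zeta_0\ge21\sqrt{\zeta_0}\ge\zeta_0,$$
and (i) gives $\mathcal M\ge cH\zeta_0$. This proves (a). ∎

## Appendix E: Proof of Theorem 5

Let $\zeta=\Gamma^{2/5}$. Suppose first that $(D/(Uw))^{2/3}\ge\zeta$. Then $N/(Uw)\ge9\sqrt\zeta\ge\zeta$, so $\phi(Uw)\ge\zeta$. The rule sees only $w$ blocks, and part (i) of Appendix D, with $w$ in place of $m$, proves the claim.

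Otherwise, $\rho w=\Gamma Uw/D>\zeta$. Take $d=\lceil2D\rceil$ and $L=\lceil2/\zeta\rceil$, so that $dL\le N$. Let $p$ and $p'$ be the profiles of Appendix D with $\epsilon=1$ that mark, respectively, the first and the second file of every group. Then $\|p-p'\|_1=2/(L+1)\le\zeta$.

Generate requests block by block as in Appendix D, under two scenarios. In the first, block $\ell\le w$ has profile
$$\Big(1-\frac\ell{w+1}\Big)p+\frac\ell{w+1}\,p',$$
older blocks have profile $p'$, and the slots after $t$ have profile $p$. The second scenario exchanges $p$ and $p'$. Both belong to $\mathcal C$, because $\zeta/(w+1)\le\rho$.

Within the window, the two scenarios use the same profiles in opposite orders. The total counts, and hence the decoded marks $\hat v_k$, have the same law in both. Any value of $\hat v_k$ is wrong in at least one scenario. In one of them, therefore, the expected fraction of wrong marks is at least $1/2$. By (14), the expected loss difference in that scenario is at least $cH/L\ge cH\zeta/3$. ∎
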